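# Limits of parametric min-cuts analysis in a network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let arc $i$ of a connected simple undirected network have capacity $\min\{b_i,\lambda\}$. Aneja, Chandrasekaran and Nair showed that a sequence of at most $2m-\Delta$ min-cut trees covers all values of $\lambda$, where $m$ is the number of arcs and $\Delta$ the maximum degree. They expected the actual number to be considerably smaller.

We determine the worst case. The number of trees needed is at most $m-\Delta+1$, and this bound is attained. Its maximum over networks with $n\ge3$ nodes is exactly $\lceil (n-2)^2/2\rceil$. We also show that the running time of their single-pair algorithm is essentially optimal, in terms of $m$ and the arc connectivity of the pair, unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. Under the same assumption, deciding whether one tree suffices requires essentially quadratic time. Finally, we give a network with at least $\binom{n-1}{2}$ distinct maximum residual flow values, contrary to a claimed bound of $n-1$.

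*Keywords:* Min-cut trees; Parametric analysis; Lower bounds

## 1. Introduction

Let $G(N,A,b)$ be a connected simple undirected network with $n$ nodes, $m$ arcs, maximum degree $\Delta$ and positive capacities $b_i$. Each *link* of a tree $T$ on $N$ defines a cut, namely the partition obtained by deleting that link. Links need not be arcs of $G$. If every link defines a minimum cut between its ends, $T$ is a *min-cut tree*. Such a tree always exists, and its cheapest link between any two nodes gives a minimum cut for those nodes [11].

Write $G(\lambda)$ for the network with capacities $b_i(\lambda)=\min\{b_i,\lambda\}$. Aneja, Chandrasekaran and Nair [4] computed the maximum $s$–$t$ flow value $v(\lambda)$, for all $\lambda$, with $O(q)$ maximum flows. Here $q$ is the least number of arcs in an $s$–$t$ cut. For all pairs, they constructed a *spectrum* of at most $2m-\Delta$ min-cut trees, each valid on an interval of $\lambda$. We know of no published improvement of this count, or of a matching lower bound for either result.

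Other parametrizations have been studied. Monotone linear capacities at the source and sink cost about as much as one preflow computation [9], and min-cut trees with a few variable arcs are treated in [5]. Conditional lower bounds are known for multiterminal flows in directed networks [2,14] and for flows under arc insertions or deletions [8,16]. Those results do not cover $G(\lambda)$, in which all unsaturated arcs grow together. Several rest on the Strong Exponential Time Hypothesis, a refutation of which has been announced [15]. We do not use that hypothesis.

In Section 2 we reduce satisfiability of general circuits to the single-pair problem. Section 3 contains our main result, the exact worst-case length of a shortest spectrum, which is unconditional. It also extends the reduction to spectra. In Section 4 we turn to two of the applications proposed in [4].

## 2. A lower bound for a specified $s$–$t$ pair

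In statements about running time, capacities are integers bounded by $U\ge2$. With the maximum flow algorithm of [7], the method of [4] takes time $q\,m^{1+o(1)}(\log U)^{O(1)}$. The following theorem is a barrier to any polynomial improvement. The *orthogonal vectors problem* in its statement asks whether two lists of $M$ vectors in $\{0,1\}^d$ contain a pair, one from each list, with disjoint supports.

**Theorem 1.** *Fix $0<\varepsilon<\alpha\le1$. Suppose that one of the following tasks can be performed in time $m^{1+\alpha-\varepsilon}(\log U)^{O(1)}$ on networks with $q\le m^\alpha$:*

(a) *computing the function $v(\lambda)$;*

(b) *deciding whether some $s$–$t$ cut is minimum for every $\lambda$.*

*Then, for some $\gamma>0$, satisfiability of circuits with $r$ inputs and $S$ binary gates can be decided in time $2^{(1-\gamma)r}(r+S)^{O(1)}$, and the orthogonal vectors problem can be solved in time $M^{2-\gamma}d^{O(1)}$.*

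By a theorem of Williams [17], a deterministic satisfiability algorithm with this running time would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

We first show that $\lambda$ can carry out an arbitrary sequence of changes to the supplies in a fixed network $H$. For a node set $X$ of $H$, let $c_H(X)$ be the capacity of its cut. For a vector $u$ of node supplies, of either sign, define the *excess*
$$\operatorname{ex}(u)=\max_X\{u(X)-c_H(X)\},$$
where $X$ ranges over all node sets. This function is nonnegative, convex and nondecreasing in $u$.

Let $u^0=0$. For $j=1,\dots,p$, let $u^j$ arise from $u^{j-1}$ by adding an integer $\delta_j$, possibly zero, at a node $x_j$. Choose an integer $\Lambda$ exceeding every capacity of $H$ and every $2|\delta_j|$. Form $G$ by adding nodes $s,t,y_1,\dots,y_p$ to $H$ and joining each $y_j$

- to $x_j$ with capacity $\Lambda$,
- to $s$ with capacity $j\Lambda+\max\{\delta_j,0\}$,
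- to $t$ with capacity $j\Lambda+\max\{-\delta_j,0\}$.

Then $q=p$. Let $g(\lambda)$ be the capacity of the cut $\{s\}$ in $G(\lambda)$, and put $\theta_j(\lambda)=b_{sy_j}(\lambda)-b_{y_jt}(\lambda)$. The function $\theta_j$ moves linearly from $0$ to $\delta_j$ on $[j\Lambda,j\Lambda+|\delta_j|]$ and is constant on either side of this interval.

Let $u_\lambda$ be the supply vector obtained by adding $\theta_j(\lambda)$ at $x_j$ for every $j$. It traverses the polygonal path $u^0,\dots,u^p$ and equals $u^j$ at $\lambda=(j+1)\Lambda$.

**Lemma 1.** $v(\lambda)=g(\lambda)-\operatorname{ex}(u_\lambda)$.

**Proof.** Take a cut with source side $\{s\}\cup X\cup Y$, where $X$ lies in $H$ and $Y\subseteq\{y_1,\dots,y_p\}$. The arcs at $s$ and $t$ contribute $g(\lambda)-\sum_{y_j\in Y}\theta_j(\lambda)$. For $\lambda\le\Lambda$ all $\theta_j$ vanish, so $\{s\}$ is minimum and the formula holds.

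For $\lambda\ge\Lambda$ the other arcs have their full capacities. Since $|\theta_j|<\Lambda$, every minimum cut puts $y_j$ on the same side as $x_j$. A cut with this property has capacity $g(\lambda)-u_\lambda(X)+c_H(X)$. □

Next we make the excess evaluate circuits. Geometrically decreasing capacities were used to simulate gates by Goldschlager, Shaw and Staples [10]. Here the gates are also symmetrized, so that their cost does not depend on the input.

Take $M$ circuits on $\ell$ common inputs, each with at most $S$ gates. We may assume that each gate is the conjunction of two *literals*, a literal being an input, a constant or an earlier gate, possibly negated. The last gate is the output. Assign levels in $\{1,\dots,h\}$, with $h\le S$, so that each gate has a higher level than the gates it reads. A gate at level $j$ receives weight $(10S)^{h-j+1}$. Let $W$ be the total weight of all gates, and put $R=M(10S)^{h+1}$.

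The network $H$ is built as follows.

- Nodes $\mathbf0$ and $\mathbf1$ represent the constants.
- Each of the $2\ell$ input literals has a node, joined to $\mathbf1$ with capacity $R$ and to $\mathbf0$ with capacity $2R$.
- A gate $x\wedge y$ of weight $w$ has eight nodes $(x',y',z)$, where $x'\in\{x,\neg x\}$, $y'\in\{y,\neg y\}$ and $z\in\{\mathbf0,\mathbf1\}$. Each is joined to the nodes of its three arguments with capacity $w$. The node $(x,y,\mathbf0)$ represents the gate, and $(\neg x,\neg y,\mathbf1)$ represents its negation.
- The node representing each output is joined to $\mathbf1$ with capacity $1$.

Parallel arcs are merged by adding their capacities, which leaves $c_H$ unchanged.

For an assignment $a$ to the inputs, let $u^a$ have supply $2R$ at each true input literal, supply $\ell R+6W+M$ at $\mathbf1$, and minus the sum of these supplies at $\mathbf0$. All other supplies are zero.

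**Lemma 2.** *The number of circuits satisfied by $a$ is $\operatorname{ex}(u^a)$.*

**Proof.** If $\mathbf0\in X$, then $u^a(X)\le0$. If $X$ contains neither constant, the supply of each input literal in $X$ is offset by its arc to $\mathbf0$. In both cases $u^a(X)-c_H(X)\le0$.

Now let $X$ be optimal subject to $\mathbf1\in X$ and $\mathbf0\notin X$. Through its supply and its arcs to the constants, a true input literal contributes $0$ inside $X$ and $-R$ outside. A false one contributes $-2R$ inside and $-R$ outside. The other arcs at an input literal have total capacity at most $8MS(10S)^h<R$. Hence $X$ contains exactly the true input literals, and these contributions sum to $-\ell R$.

At a gate node of weight $w$, the arcs other than its three argument arcs have total capacity at most $8S\cdot w/(10S)+1<w$. The node therefore lies on the same side as the majority of its arguments. By induction on the level, the node representing any literal lies in $X$ exactly when that literal is true.

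The eight nodes of a gate see all eight triples of truth values. Six triples are nonconstant, and each of these has exactly one argument arc in the cut. The gates thus cost $6W$ in total. Each unsatisfied circuit costs one more unit. Subtracting these costs from the supply at $\mathbf1$ leaves the number of satisfied circuits. □

**Proof of Theorem 1.** Given the circuits and a list of $Q\le M^\alpha$ assignments, we decide whether any listed assignment satisfies any circuit.

Use the following sequence of changes. Set the supply at $\mathbf0$ and then that at $\mathbf1$. For each listed assignment, raise its true input literals to $2R$, one at a time, and then return them to zero. Finally return the supply at $\mathbf1$ to zero. For use in Section 4, follow each change by three changes with $\delta_j=0$. Thus $p=4(2\ell Q+3)$. Construct $G$ as above.

Suppose no listed assignment satisfies any circuit. Every $u^j$ with $j\ge1$ is bounded above by some listed $u^a$, so it has excess zero. By convexity and Lemma 1, $v=g$, and $\{s\}$ is minimum for every $\lambda$.

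Otherwise $v(\lambda)<g(\lambda)$ for some $\lambda$. The final vector $u^p$ is negative at $\mathbf0$ and zero elsewhere, and $H$ is connected. Hence $u^p(X)-c_H(X)<0$ for every nonempty $X$. By the proof of Lemma 1, $\{s\}$ is the unique minimum cut for large $\lambda$. So no cut is minimum for every $\lambda$.

Either task therefore answers our question. Add pendant nodes at $t$, if necessary, until $m\ge p^{1/\alpha}$. Then
$$q\le m^\alpha,\qquad m\le M(\ell+S)^{O(1)},\qquad \log U=O\big(\log(M\ell)+h\log(10S)\big).$$
The total time is $M^{1+\alpha-\varepsilon}(\ell+S+\log M)^{O(1)}$.

For satisfiability we split the variables, as is usual in such reductions (see [8,14]). Keep $\ell=\lfloor\alpha r/(1+\alpha)\rfloor$ inputs, fix the others in all $M=2^{r-\ell}$ ways, and list all $2^\ell\le M^\alpha$ assignments. Any $\gamma\le\varepsilon/(1+\alpha)$ works.

For orthogonal vectors, turn each vector of one list into a circuit of size $O(d)$ that tests disjointness from it. Process the other list in $O(M^{1-\alpha})$ batches. Any $\gamma<\varepsilon$ works. □

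## 3. The number of parametric min-cut trees

A *spectrum* of length $L$ consists of trees $T_1,\dots,T_L$ and values $0=\lambda_0<\lambda_1<\dots<\lambda_L=\infty$ such that $T_j$ is a min-cut tree of $G(\lambda)$ for $\lambda_{j-1}\le\lambda\le\lambda_j$. Let $L(G)$ be the least length of a spectrum.

**Theorem 2.** *Every connected simple network with $n\ge3$ nodes satisfies*
$$L(G)\le m-\Delta+1\qquad\text{and}\qquad L(G)\le\left\lceil\frac{(n-2)^2}{2}\right\rceil .$$
*The first bound is attained for every even $n\ge6$. The second is attained for every $n\ge3$.*

We prove the upper bounds first. The *cost* of a tree is the sum of the capacities of its $n-1$ cuts. Hu [12] showed that min-cut trees have minimum cost; see also [6] for the connection with cut bases. We need the converse too, and include a proof of both directions.

**Lemma 3.** *A tree is a min-cut tree if and only if it has minimum cost.*

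**Proof.** Node sets modulo complementation form a vector space of dimension $n-1$ over $GF(2)$. Any tree supplies coordinates for this space, by recording for each link whether a cut separates its ends. In these coordinates the cuts of that tree are the unit vectors, so they form a basis.

Express an arbitrary basis in the coordinates of a min-cut tree $T^*$. The resulting matrix has a nonzero term in its determinant expansion. This matches each basis cut to a different link of $T^*$ whose ends it separates. Hence every basis has total capacity at least the cost of $T^*$.

Conversely, suppose a link of $T$ does not define a minimum cut between its ends. Replacing its cut by a minimum one gives a cheaper basis, as the coordinates of $T$ show. Thus $T$ costs more than $T^*$. □

Let $d_T(i)$ be the number of links between the ends of arc $i$ in $T$. The cost of $T$ is $\sum_i d_T(i)b_i(\lambda)$. So the min-cut trees of $G(\lambda)$ are exactly the minimizers of
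$$\varphi_T(\lambda)=\sum_{i\in A}\big(d_T(i)-1\big)\,b_i(\lambda).$$
Each $\varphi_T$ is piecewise linear and concave, with nonnegative integral slopes. If $T$ is the star centered at $z$, then $\varphi_T$ is the total capacity of the arcs avoiding $z$.

**Lemma 4.** *If $T$ is a min-cut tree on $[0,\sigma]$ and $\varphi_T$ has right slope $k$ at $\sigma$, then $L(G)\le k+1$. In particular, $L(G)\le m-\Delta+1$.*

**Proof.** Keep $T$ for as long as it remains optimal. If this ends at $\lambda'$, choose a tree $T'$ that is optimal just to the right of $\lambda'$. The two functions agree at $\lambda'$, and $\varphi_{T'}$ has the strictly smaller right slope there. Repeat with $T'$. Every replacement lowers a nonnegative integral slope, so there are at most $k$ replacements.

All the functions are linear on $[0,\min_i b_i]$. The star at a node of degree $\Delta$ has slope $m-\Delta$ there, so an optimal tree has at most this slope. □

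**Lemma 5.** $L(G)\le\lceil(n-2)^2/2\rceil$ *for $n\ge3$.*

**Proof.** The bound equals $1+\lfloor(n-1)(n-3)/2\rfloor$. We may assume that the capacities are distinct. Indeed, given spectra of bounded length for capacity vectors tending to $b$, pass to a subsequence with the same trees and with change points converging in $[0,\infty]$. After degenerate intervals are discarded, the limit is a spectrum for $b$.

*Case 1: $\Delta\le n-2$.* We have $2(m-\Delta)\le(n-2)\Delta\le(n-2)^2$. Unless $G$ is $(n-2)$-regular, one inequality is strict and Lemma 4 suffices.

In the regular case let $\sigma$ be the least capacity, and take a star whose center avoids the arc of that capacity. If this star is optimal on $[0,\sigma]$, its right slope at $\sigma$ is $m-\Delta-1$. If it is not, an optimal tree already has slope at most $m-\Delta-1$. Either way, $L(G)\le m-\Delta=(n-2)^2/2$.

*Case 2: $\Delta=n-1$.* Call a node *full* if it has degree $n-1$. Choose a full node $z$ whose least incident capacity $\tau$ is as large as possible. At most one other full node $z'$ has least incident capacity $\tau$, and in that case $b_{zz'}=\tau$.

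If there is no such $z'$, put $\sigma=\tau$. Otherwise let $\sigma$ be the least capacity of an arc other than $zz'$ that meets $z$ or $z'$. Exchanging their names if necessary, assume this arc meets $z'$. In both situations, every full node other than $z$ has an arc that avoids $z$ and has capacity at most $\sigma$.

We claim that the star at $z$ is a min-cut tree for $\lambda\le\sigma$. Let $x\in X$ and $z\notin X$. We compare the cuts $X$ and $\{x\}$.

- Suppose $X\setminus\{x\}$ does not contain $z'$. For every $y\in X\setminus\{x\}$, the arc $yz$ has capacity $\lambda$, which is at least that of any arc $xy$. So $X$ costs at least as much as $\{x\}$.
- Suppose $z'\in X\setminus\{x\}$. The arc $zz'$ and the $n-2$ two-arc paths from $z$ to $z'$ show that $X$ costs at least $\min\{\tau,\lambda\}+(n-2)\lambda$. The cut $\{x\}$ costs no more, since $x$ either is not full or has an arc of capacity below $\tau$.

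This proves the claim. The right slope of this star at $\sigma$ is the number of arcs of $G-z$ with $b_i>\sigma$. Every node of $G-z$, full or not, meets at most $n-3$ such arcs. There are therefore at most $(n-1)(n-3)/2$ of them, and Lemma 4 applies. □

We now turn to the constructions. Let $D$ be a block of $G$, that is, a maximal 2-connected subnetwork, with at least four nodes. Say that $z$ *leads* $D$ at $\lambda$ if, within $D(\lambda)$, the cut $\{z\}$ is strictly more expensive than every other singleton cut and strictly cheaper than every cut with at least two nodes on each side.

**Lemma 6.** *No tree is a min-cut tree for two values of $\lambda$ at which a block has different leaders.*

**Proof.** Let $z$ lead $D$, and let $x\ne z$ be in $D$. The arcs of $D$ at $x$ form a cut of $G$, and this is the unique minimum $x$–$z$ cut. Every min-cut tree contains it. A tree serving two different leaders would contain these cuts for all $x\in D$. Their sum over $GF(2)$ is zero, whereas the cuts of a tree are independent. □

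Take the complete graph $K_n$, $n\ge4$, with capacities $b_i=B+\beta_i$, where $\beta_i>0$. At $\lambda=B+\mu$, the cut $\{x\}$ has capacity $(n-1)B+f_x(\mu)$, where
$$f_x(\mu)=\sum_{i\text{ at }x}\min\{\beta_i,\mu\}.$$
Every cut with at least two nodes on each side has at least $2(n-2)>n-1$ arcs. Once the $\beta_i$ are fixed and $B$ is large, the leader is therefore the node with strictly largest $f_x(\mu)$.

We choose the $\beta_i$ in increasing order, treating $\mu$ as time. To *close* arc $i$ is to set $\beta_i$ equal to the current time. Between closings, $f_x$ follows a line. Its slope is the number of open arcs at $x$, and its intercept is the sum of the $\beta_i$ over the closed arcs at $x$. Two nodes are *twins* if their lines coincide. Each closing time can be varied in an open interval, and we choose these times linearly independent over the rationals.

**Algorithm.** *Schedule*

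*Step 0:* Choose a node $z$. Close, one at a time, $\lceil(n-1)/2\rceil$ arcs that avoid $z$ and cover all other nodes. Advance time slightly.

*Step 1:* Let $x$ be the leader. If it has no open arc, stop. Otherwise advance time slightly, keeping $x$ the leader, and close an arc at $x$. If twins exist, let this arc go to a twin with the largest intercept.

*Step 2:* If some node now has larger slope than $x$, advance time until just after the first such node overtakes $x$. Go to step 1.

**Lemma 7.** *In steps 1 and 2 of Schedule the leader changes exactly $\binom{n-1}{2}-\lceil(n-1)/2\rceil$ times.*

**Proof.** By linear independence, twins have the same set of closed arcs. After step 0, they must therefore be the ends of an arc closed in that step, with no other closed arc at either end. In particular they have slope $n-2$, and the arc required in step 1 is open.

We show that on each entry to step 1 the leader is unique and has maximum slope. This holds initially for $z$. Suppose the leader $x$ has maximum slope $k$. Step 1 lowers its slope to $k-1$, and all other nodes of slope at most $k-1$ stay strictly below it. If no node of slope $k$ remains, the assertion persists.

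Otherwise the nodes of slope $k$ follow parallel lines, and the highest overtakes $x$ first. This highest node is not a twin. For if twins of slope $k$ remain, step 1 has just broken up a higher pair, one member of which still has slope $k$. So the new leader is unique and has maximum slope $k$.

Consequently the algorithm stops only when all arcs are closed. The leader's slope starts at $n-1$ and ends at $0$. It falls by one at each of the $\binom n2-\lceil(n-1)/2\rceil$ closings in step 1, and rises by one at each change of leader. The count follows. □

**Proof of Theorem 2.** The upper bounds are Lemmas 4 and 5. By Lemmas 6 and 7, the network just constructed has
$$L(G)\ge1+\binom{n-1}{2}-\left\lceil\frac{n-1}2\right\rceil=\left\lceil\frac{(n-2)^2}2\right\rceil .$$
For $n=3$ this value is $1$, which is trivially attained.

For the first bound, take $K_{d,d}$ with $d\ge3$ and capacities $B+\beta_i$. Join one left node $z$ to the other $d-1$ left nodes, with fixed, rationally independent capacities. Then $m=d^2+d-1$ and $\Delta=2d-1$. A set of $j$ nodes, $2\le j\le d$, cuts at least $jd-j^2/2>d$ arcs of $K_{d,d}$. So for large $B$ the leader is again determined by the functions $f_x$, now with the added arcs included in the intercepts.

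Run steps 1 and 2 from $\mu=0$, choosing closing times independent of the added capacities as well. Initially all slopes are $d$ and $z$ leads. The only twins are right nodes with no closed arc, and these have intercept zero. Left nodes have positive intercepts, so the first $d-1$ leaders are distinct left nodes. Each closes an arc to a different right node, after which no twins remain. The invariant in Lemma 7 thus holds throughout, and the same count gives $d^2-d$ changes of leader. Hence $L(G)\ge d^2-d+1=m-\Delta+1$. □

Only finitely many strict inequalities are needed to force these changes. The capacities can therefore be made rational and then scaled to integers.

**An example.** Give $K_5$ the following capacities.

| Arc | 23 | 45 | 14 | 12 | 35 | 25 | 34 | 13 | 15 | 24 |
|---|---|---|---|---|---|---|---|---|---|---|
| $b_i$ | 21 | 22 | 23 | 25 | 28 | 29 | 31 | 33 | 34 | 40 |

A shortest spectrum consists of the stars centered at $1,5,3,1,4$, with changes at $\lambda=26,30,32,39$. Its length is $5=\lceil9/2\rceil$.

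This example is dense, and one of its trees recurs. Neither feature is needed to force nearly $m$ trees.

**Corollary 1.** (a) *For every odd $d\ge5$ there are arbitrarily large networks with $m=d(n-1)/2$ and $L(G)\ge m-\frac32(n-1)+1$.*

(b) *There are arbitrarily large networks in which any collection containing a min-cut tree for every $\lambda$ has at least $m-O(\sqrt m)$ distinct trees.*

**Proof.** (a) Identify one node in each of $c$ copies of our network on $K_d$. Scale the copies so that their changes of leader occur in disjoint ranges of $\lambda$. Lemmas 6 and 7 force $c(d-1)(d-3)/2=m-\frac32(n-1)$ changes of tree.

(b) In the network on $K_d$, choose one test value of $\lambda$ for each successive leader, just before the first closing it makes while in the lead. Group the test values by the leader's slope. This gives at most $d-1$ consecutive groups. Leaders within a group are distinct, because closing an arc permanently lowers a node's slope.

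Our network on $K_4$ changes leader at some value $\lambda^\circ$, with a fixed leader on each side in a neighborhood of $\lambda^\circ$. For each gap between groups, attach a copy of it at a single node, scaled so that its change falls in that gap. If $B$ for $K_d$ is large enough, the ratios of the test values are so close to $1$ that they all lie in each scaled neighborhood.

Any two test values now give different leaders in some block. By Lemma 6, at least $(d-2)^2/2$ distinct trees are needed, while $m\le\binom d2+6(d-2)$. □

Finally, consider deciding whether $L(G)=1$. Between consecutive capacities, each $\varphi_T$ is linear and their minimum is concave. So a tree is optimal for all $\lambda$ exactly when it is optimal at every $\lambda=b_i$. Such a tree exists exactly when the minimum cost for the sum of these $m$ capacity vectors equals the sum of their minimum costs. Thus $m+1$ min-cut tree computations suffice, which take time $m^{2+o(1)}$ for polynomially bounded capacities [1].

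**Theorem 3.** *If one can decide whether $L(G)=1$ in time $m^{2-\varepsilon}(\log U)^{O(1)}$ for some $\varepsilon>0$, then the conclusions of Theorem 1 hold.*

**Proof.** Take the network $G$ from the proof of Theorem 1, with $\alpha=1$ and without pendant nodes. Let it have $n$ nodes, and put $\Lambda'=(p+1)\Lambda$, which exceeds all its capacities. Form $G^+$ by joining every node of $H$, and $n$ new nodes, to both $s$ and $t$ with capacity $\Lambda'$.

Every $s$–$t$ cut gains the same amount. For $\lambda>0$, each such cut now costs at least $n\min\{\lambda,\Lambda'\}$, which is more than any cut $\{x\}$ with $x\ne s,t$. It follows that $s$ and $t$ are adjacent in every min-cut tree of $G^+(\lambda)$. Thus if $L(G^+)=1$, some $s$–$t$ cut of $G$ is always minimum, and no listed assignment satisfies any circuit.

Conversely, if no listed assignment satisfies any circuit, $\{s\}$ is always a minimum $s$–$t$ cut. We check the other links of the star at $t$. Let $x\ne s,t$, and let $x\in X$ and $t\notin X$. If $s\in X$, then $X$ costs more than $\{x\}$. If $s\notin X$, every $y\in X\setminus\{x\}$ has $b_{yt}\ge\Lambda$, while any arc $xy$ has capacity at most $\Lambda$. Again $X$ costs at least as much as $\{x\}$. Hence $L(G^+)=1$, and the time analysis of Theorem 1 applies. □

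## 4. Applications

### 4.1. Residual flows after an arc destruction

For a pair $s,t$, let $\hat\lambda$ be the least value at which $v(\lambda)$ reaches its maximum. The largest flow that can be guaranteed to survive the destruction of one arc is $\rho(s,t)=v(\hat\lambda)-\hat\lambda$ [3]. Section 4.1 of [4] states that $\rho$ takes at most $n-1$ distinct values. In fact almost every pair can have its own value.

**Proposition 1.** *For every $n\ge5$ there is an $n$-node network in which $\rho$ takes at least $\binom{n-1}2$ distinct values.*

**Proof.** On $K_n$ put $B=9n$, and let $b_{1t}=B-t$ for $t\ge2$ and $b_{st}=B+3s$ for $2\le s<t$. All capacities lie in $[8n,12n]$, and $2(n-2)\ge\frac32(n-1)$. So, for every $\lambda$, each cut with at least two nodes on both sides costs at least as much as every singleton cut. Hence $v(\lambda)=\min\{c_s(\lambda),c_t(\lambda)\}$, where $c_x(\lambda)$ is the capacity of $\{x\}$.

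Put $C_s=c_s(\infty)$ and $r_s=C_s-B-3s$. Let $2\le s\le n-2$ and $t>s$. At $\lambda=B+3s$ we have $c_s=C_s$ and $c_t=C_s-(t-s)$. Over the next three units, $c_t$ has slope $n-s-1$. Therefore
$$\rho(s,t)=r_s-\frac{t-s}{n-s-1}\in[r_s-2,\;r_s).$$
For fixed $s$ these values are distinct. For different $s$ the intervals are disjoint, since $r_{s+1}-r_s=3(n-s-2)-1\ge2$ when $s\le n-3$. This gives $\binom{n-1}2-1$ values. The pair $1,2$ gives one more, because $\rho(1,2)\le(n-2)B<r_2-2$. □

### 4.2. Multiroute flows for all numbers of routes

The maximum $k$-route flow value is $k\lambda^{(k)}$, where $\lambda^{(k)}=\max\{\lambda\ge0:v(\lambda)\ge k\lambda\}$ [4,13]. These values sample $v$ at only $q$ points, but they meet the same barrier as the whole function.

**Proposition 2.** *Theorem 1 also holds for the task of computing the maximum $k$-route flow values for all $k=1,\dots,q$.*

**Proof.** Use the same network. If no listed assignment satisfies any circuit, then $v=g$. The values then agree with those obtained from $g$, which can be found with $O(p)$ arithmetic operations.

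Otherwise some $u^j$ has positive excess and is followed by three zero changes. Thus $v<g$ throughout $[(j+1)\Lambda,(j+4)\Lambda]$. For $1\le i\le p+1$, summing the capacities at $s$ gives
$$\frac{g(i\Lambda)}{i\Lambda}=p-\frac{i-1}2+e_i,\qquad 0\le e_i<\tfrac12 .$$
So $g(\lambda)/\lambda$ falls by more than one across that interval. At some $\lambda^*$ in the interval it equals an integer $k$ with $1\le k\le q$. Since $v(\lambda^*)<k\lambda^*$ and $v(\lambda)/\lambda$ is nonincreasing, $\lambda^{(k)}<\lambda^*$. The $k$-route value is therefore smaller than the one obtained from $g$, which distinguishes the two cases. □
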